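# A Short Proof of the Online Scheduling Guarantee for Cloud Container Services

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhou, Li and Wu state that their price-learning scheduler for cloud containers is $(1-23\epsilon)$-competitive in expectation. Their model has Poisson arrivals of rate $\lambda$ over $T$ slots and i.i.d. chain jobs of length at most $T$, and it neglects the end of the horizon. They require $\lambda T\ge 4/\epsilon^3$ and a capacity ratio of at least $4\lambda T/\epsilon^2$. We give a short proof for the same algorithm, model and benchmark. The capacity condition forces every learned price to be zero, so the only value lost is that of the initial sample. The ratio improves to $1-\epsilon$, and is at least $1-\epsilon-\epsilon^2/4$ if infeasible runs earn nothing. An example with one job type shows that this algorithm needs capacity linear in $\lambda$ in the worst case.**

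***Index Terms*—Cloud Computing; Scheduling; Online Algorithms; Dual Prices.**

## I. INTRODUCTION

A job submitted to a cloud container service is often a chain of subtasks, each with its own container and its own value. The provider must decide on arrival how much of the chain to run. Zhou, Li and Wu [11] make this decision with resource prices. Their algorithm $A_{online}$ rejects an initial sample of jobs, learns prices from a dual linear program (LP), and learns them again whenever the history doubles.

Their main result [11, Theorem 4] says that $A_{online}$ obtains a $1-23\epsilon$ fraction of the expected offline optimum, given enough arrivals and enough capacity. Its proof takes nine lemmas. It introduces an expected LP and an auxiliary LP, applies a Hoeffding–Bernstein inequality twice, takes union bounds over the cells of a hyperplane arrangement, and sums errors over the learning stages.

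We replace that analysis with three elementary steps. **First**, the theorem assumes room for $4\lambda T/\epsilon^2$ simultaneous containers, while only $\lambda T$ jobs are expected in total. Every learned price is therefore zero. **Second**, the output is feasible unless the number of jobs far exceeds its mean. **Third**, at zero prices each job after the sample earns as much as it can, and the sample contains at most $\epsilon\lambda T$ jobs. This proves the full theorem with $\epsilon$ in place of $23\epsilon$. No lemma of [11] is used.

The proof is short because the hypothesis of the theorem makes resources abundant. A hypothesis of this kind is unavoidable. We show that when capacity does not exceed the mean offered load, $A_{online}$ can reject every job.

Sec. II reviews earlier work and Sec. III fixes the model. Sec. IV states the algorithm, gives the whole proof in Sec. IV-B, and discusses the hypotheses. Sec. V concludes. The separate offline guarantee of [11] for chain jobs is reproved in Appendix B.

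## II. RELATED WORK

Devanur and Hayes [4] learn dual prices from a sample for the AdWords problem. Agrawal *et al.* [1] update such prices at geometric intervals for general online packing LPs, and Jaillet and Lu [6] remove the need to know the number of requests. The algorithm and analysis of [11] follow this line. These proofs show that resource consumption concentrates uniformly over price vectors. Molinaro and Ravi [8] refine the union bound through a covering argument. For static prices and heterogeneous requests, Teng and Wang [10] combine weak duality with a pseudo-dimension bound. Kesselheim *et al.* [7] avoid prices by rounding primal solutions, which gives a different algorithm. All of these works other than [11] handle scarce resources, and our argument does not replace theirs.

Ties are a known obstacle to allocation by prices, studied by Hsu *et al.* [5]. They are controlled by general-position assumptions in [1], [6] and [10], but no such assumption is made in [11]. Our negative example is an instance of this obstacle.

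That a slack constraint has price zero is textbook complementary slackness. Our contribution is to observe that, under the hypotheses of [11], this applies to every resource in every LP that $A_{online}$ solves. We know of no earlier proof of the theorem other than the original one.

## III. SYSTEM MODEL

We use the model of [11]. Write $[X]=\{1,\dots,X\}$ and $x^+=\max\{x,0\}$. There are $K$ resources, and resource $k$ has capacity $c_k>0$ in each slot of $[T]$. The number of jobs $I$ is Poisson with mean $\mu=\lambda T$. Arrival slots are independent and uniform in $[T]$, and jobs are indexed in order of arrival.

Job $i$ arrives at $a_i$, has deadline $d_i$, and is a chain of $N_i$ subtasks. Subtask $n$ can start only after subtask $n-1$ is complete. It needs $L_{in}$ slots, holds $r^k_{in}\ge0$ units of resource $k$ while running, and earns $b_{in}\ge 0$ if completed by $d_i$. The *type* of a job consists of these subtask data and $d_i-a_i$. Types are i.i.d. and independent of the arrival process. Let $r^k_{max}$ bound the demands $r^k_{in}$ that can occur. The *capacity ratio* is $C=\min_k c_k/r^k_{max}$.

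As in [11, Sec. V-B], a job is no longer than the horizon, *i.e.,* $\sum_n L_{in}\le T$, and its window is not shortened by the end of the horizon. Shortened windows are treated in Sec. IV-C. The first $\eta$ subtasks of job $i$ have total value and resource usage

$$B_{i\eta}=\sum_{n\le\eta}b_{in},\qquad \omega^k_{i\eta}=\sum_{n\le\eta}r^k_{in}L_{in}\le T\,r^k_{max}. \tag{1}$$

This inequality is our only use of the length bound in the main proof. It is also used in [11, Lemmas 6 and 10].

Let $v_i$ be the value earned when the subtasks of job $i$ run back to back from $a_i$. This schedule completes each subtask as early as possible, so **no schedule earns more than $v_i$ from job $i$**. The number $v_i$ depends only on the type. Write $\bar v=E[v_i]$.

A schedule for all jobs is *feasible* if it respects every capacity in every slot. $OPT$ denotes the largest value of a feasible schedule chosen with knowledge of all jobs.

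## IV. ONLINE SCHEDULING FRAMEWORK

### A. The Algorithm and Its Guarantee

Fix $0<\epsilon<1$, called $\epsilon_2$ in [11], and let $m=\lfloor\epsilon\mu\rfloor$. The *stages* are the integers $s$ with $0\le s\le\log_2(1/\epsilon)-1$. Put $I_s=2^sm$ and $\mathcal F_s=\sqrt{\epsilon/2^s}$. Stage $s$ uses the following dual LP, which is (11) in [11]:

$$D_s:\quad\text{minimize}\quad\sum_{k\in[K]}(1-\mathcal F_s)2^s\epsilon\, c_kp_k+\sum_{i\in[I_s]}u_i \tag{2}$$

subject to:

$$u_i\ge B_{i\eta}-\sum_{k\in[K]}\frac{\omega^k_{i\eta}}{T}p_k,\quad\forall i\in[I_s],\ \forall\eta\in[N_i], \tag{2a}$$

$$p_k,u_i\ge0,\quad\forall k\in[K],\ \forall i\in[I_s]. \tag{2b}$$

**Algorithm 1** $A_{online}$ [11, Algorithms 3 and 4]

Start with $\mathbf p=\mathbf 0$. When job $i$ arrives:

1. If $i\le m$, reject it.
2. If $i>m$, choose $\eta\in[N_i]$ maximizing the utility $B_{i\eta}-\sum_k\omega^k_{i\eta}p_k/T$. If this utility is strictly positive, run the first $\eta$ subtasks back to back from $a_i$. Otherwise reject the job.
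3. If $i=I_s$ for a stage $s$, take $\mathbf p$ from an optimal solution of $D_s$.

Let $ALG$ be the value earned. The algorithm does not check capacities, so let $\Psi$ be the event that its output is feasible.

Theorem 4 of [11] asserts that $E[ALG]\ge(1-23\epsilon)E[OPT]$ whenever

$$\mu\ge\frac4{\epsilon^3},\qquad C\ge\max\left\{\frac{12\ln\!\big(2(IN)^KKT\log_2(1/\epsilon)/\epsilon\big)}{\epsilon^2},\ \frac{4\mu}{\epsilon^2}\right\}, \tag{3}$$

where $N=\max_iN_i$. The accompanying feasibility statement [11, Lemma 7] bounds expected loads with probability $1-2\epsilon$. We bound the actual loads, and we do not need the logarithmic term.

### B. Theoretical Analysis

*i) The learned prices.*

**Lemma 1:** If $C\ge4\mu$, then $\mathbf p=\mathbf 0$ throughout every run of $A_{online}$.

*Proof:* Prices change only at stages. A stage exists only if $\epsilon\le1/2$, and then $1-\mathcal F_s\ge1-1/\sqrt2>1/4$.

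Take any feasible solution of $D_s$. Add $\sum_kr^k_{max}p_k$ to each $u_i$, and then set all prices to zero. By (1), the new solution is feasible. The objective changes by

$$\sum_{k\in[K]}\Big(I_s\,r^k_{max}-(1-\mathcal F_s)2^s\epsilon\, c_k\Big)p_k .$$

Every coefficient is negative, because $I_s\,r^k_{max}\le2^s\epsilon\mu\, r^k_{max}\le2^s\epsilon\, c_k/4$. Hence no solution with $\mathbf p\ne\mathbf 0$ is optimal. □

*ii) Feasibility.*

**Lemma 2:** If $m\ge1$, the output is feasible whenever $I\le C+1$. In particular, $\Pr[\Psi]\ge1-\mu/C$.

*Proof:* The first job is rejected, so at most $I-1\le C$ jobs are served. Each runs one subtask at a time. The load on resource $k$ in any slot is thus at most $Cr^k_{max}\le c_k$. Markov's inequality gives $\Pr[I>C+1]\le\mu/C$. □

*iii) Competitive ratio.*

**Theorem 1:** In the model of Sec. III, let $0<\epsilon<1$, $\mu\ge1/\epsilon$ and $C\ge4\mu/\epsilon^2$. Then $A_{online}$ is feasible with probability at least $1-\epsilon^2/4$, and

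$$E[ALG]\ge(1-\epsilon)\,E[OPT], \tag{4}$$

$$E[ALG\cdot\mathbf 1_\Psi]\ge(1-\epsilon-\epsilon^2/4)\,E[OPT]. \tag{5}$$

In particular, under (3) the algorithm is $(1-23\epsilon)$-competitive in expectation, even if infeasible runs earn nothing.

*Proof:* Both lemmas apply, and Lemma 2 gives the probability bound. Since $OPT\le\sum_{i\le I}v_i$, we have $E[OPT]\le\mu\bar v$.

By Lemma 1, the utility in step 2 is just $B_{i\eta}$. That step therefore omits only subtasks of value zero, and every job $i>m$ earns exactly $v_i$. Types are independent of $I$, so

$$E[ALG\mid I]=(I-m)^+\,\bar v. \tag{6}$$

Thus $E[ALG]\ge(\mu-m)\bar v\ge(1-\epsilon)\mu\bar v$, which proves (4).

For (5), we may assume that its factor is positive. We have

$$(I-m)^+\,\mathbf 1_{\{I\le C+1\}}\ \ge\ I-m-\frac{I(I-1)}{C},$$

since the right side is at most $I-m$, and is negative when $I>C+1$. A Poisson variable satisfies $E[I(I-1)]=\mu^2$. Lemma 2 and (6) now give

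$$E[ALG\cdot\mathbf 1_\Psi]\ge\Big(\mu-m-\frac{\mu^2}{C}\Big)\bar v\ge\Big(1-\epsilon-\frac{\epsilon^2}4\Big)\mu\bar v.\qquad\square$$

### C. Discussions

The proof of the main theorem is now complete. The remarks below concern its scope.

**Other arrival processes.** Bound (4) and the feasibility probability use only $E[I]=\mu$ and the independence of the i.i.d. types from the arrivals. They need neither the Poisson law nor uniform arrival times.

**General dependence graphs.** The extension in [11, Sec. V-D] runs subtasks in a topological order and treats every prefix as a valid option. This presumes that the serial run meets the deadline. In that case $v_i=\sum_nb_{in}$ is again the most that job $i$ can earn, and the proof is unchanged.

**The end of the horizon.** Suppose instead that subtasks completed after slot $T$ earn nothing, and that $d_i-a_i\le D<T$ for all jobs. Let $V$ be the total value earned by running every job in full on arrival, ignoring capacities. Then $OPT\le V$, and Lemma 1 gives $E[ALG]\ge E[V]-m\bar v$. Jobs arriving by slot $T-D$ are unaffected, so $E[V]\ge\lambda(T-D)\bar v$. Hence (4) holds with the factor $1-\epsilon T/(T-D)$. This is at least $1-23\epsilon$ for $D\le22T/23$, which covers the regime $D\ll T$ assumed in [11].

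**The capacity condition.** One might hope to keep only the logarithmic term in (3). The next result rules this out. It locates the worst-case capacity requirement of $A_{online}$ near the offered load.

**Theorem 2:** Let $0<\epsilon\le1/2$ and $\ell\in[T]$. Consider the model of Sec. III with jobs of total length at most $\ell$.

(a) If $(1-\sqrt\epsilon)C>\lambda\ell$, then all prices are zero, (4) holds, and $\Pr[\Psi]\ge1-Te^{-\epsilon C/2}$.

(b) If $1\le C\le\lambda\ell$ and $\epsilon\mu$ is a positive integer, there is an instance with one job type and capacity ratio $C$ on which $ALG=0$ always, while $E[OPT]>0$.

*Proof:* See Appendix A. □

In (b), fix $\epsilon<1/23$, $T$ and $\ell$, take $C=\lambda\ell$, and let $\lambda$ grow. Then $\mu\ge4/\epsilon^3$, and the logarithmic condition in (3) holds unless $I$ is exponentially large in $\lambda$. Yet the competitive ratio is zero.

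## V. CONCLUSION

Under the hypotheses of [11], the online scheduler rejects its sample and then collects the full attainable value of every later job. Its competitive ratio follows by counting the rejected jobs. A guarantee for scarce resources requires a further assumption or a change in the handling of ties, as in [1] and [6]. We make no such claim here.

## APPENDIX

Both parts use the standard Chernoff calculation. Let $X$ be Poisson, or a sum of independent $[0,1]$-valued variables, with $E[X]\le(1-\delta)C$ and $0<\delta<1$. For $z=1/(1-\delta)$ we have $E[z^X]\le e^{(z-1)E[X]}\le e^{\delta C}$. Markov's inequality and $(1-\delta)e^\delta\le e^{-\delta^2/2}$ give

$$\Pr[X>C-j]\le(1-\delta)^{-j}e^{-\delta^2C/2},\qquad j\in\{0,1\}. \tag{7}$$

### A. Proof of Theorem 2

(a) Now $\omega^k_{i\eta}\le\ell\, r^k_{max}$. Repeat the proof of Lemma 1 with $r^k_{max}\ell/T$ in place of $r^k_{max}$. The coefficients remain negative, because

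$$I_s\,r^k_{max}\ell/T\le2^s\epsilon\lambda\ell\, r^k_{max}<(1-\sqrt\epsilon)2^s\epsilon\, c_k\le(1-\mathcal F_s)2^s\epsilon\, c_k.$$

So the prices vanish, and (6) and (4) follow as before. A job running in slot $t$ arrived in $(t-\ell,t]$. The number of such arrivals is Poisson with mean at most $\lambda\ell$, and slot $t$ can be overloaded only if this number exceeds $C$. Apply (7) with $\delta=\sqrt\epsilon$ and $j=0$, and sum over $t\in[T]$.

(b) Take one resource of capacity $C$. Each job is a single subtask of length $\ell$, demand $1$ and value $1$, with a window of $\ell$ slots. Since $C\ge1$, we have $E[OPT]>0$. Put $q=p_1\ell/T$. After minimizing over the $u_i$, the objective of $D_s$ is

$$I_s\Big((1-\mathcal F_s)\frac{C}{\lambda\ell}\,q+(1-q)^+\Big).$$

As $0<(1-\mathcal F_s)C/(\lambda\ell)<1$, the unique minimizer is $q=1$. Every job after the sample therefore has utility zero and is rejected. □

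### B. The Offline Guarantee

Here all jobs are known in advance. The LP relaxation in [11] gives weight $x_{il}\ge0$ to each schedule $l$ of job $i$, with $\sum_lx_{il}\le1$. It maximizes the weighted value, subject to the weighted loads respecting all capacities. The rounding step [9] chooses schedule $l$ with probability $(1-\epsilon'/2)x_{il}$, independently for each job, and otherwise rejects the job.

The following recovers [11, Theorem 2]. A standard arc-flow formulation [3] replaces the ellipsoid method. Setting one job aside is a device familiar from rounding with alterations [2].

**Theorem 3:** For chain jobs, the relaxation can be solved exactly in time polynomial in the input size and the window lengths. Let $0<\epsilon'<1$, $0\le\alpha<1$, $\gamma>0$ and $C\ge16(\gamma+1)\ln(KT)/\epsilon'^2$. Rounding any $(1-\alpha)$-optimal solution gives a feasible schedule with probability at least $1-(KT)^{-\gamma}$. Counting infeasible outputs as zero, its expected value is at least

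$$(1-\alpha)(1-\epsilon'/2)\big(1-(KT)^{-\gamma}\big)\,OPT.$$

*Proof:* For job $i$, let node $(t,h)$ mean that $h$ slots of its work are done by the end of slot $t$. An arc $(t-1,h)\to(t,h)$ idles. An arc $(t-1,h-1)\to(t,h)$ performs the $h$th unit of work. It holds the resources of the corresponding subtask in slot $t$, and earns that subtask's value if it completes it.

Schedules are the paths from $(a_i-1,0)$ to layer $d_i$, and values and loads add along paths. The relaxation is thus a polynomial-size LP, with a flow of value at most one for each job and shared capacity constraints. Decomposing each flow into at most as many paths as arcs recovers the $x_{il}$.

For the rounding, assume $KT\ge2$, as the claims are otherwise trivial. Put $\delta=\epsilon'/2$ and fix a job $i$. For given $k$ and $t$, let $X$ be the load of all other jobs, in units of $c_k/C$. It is a sum of independent $[0,1]$-valued variables with mean at most $(1-\delta)C$. By (7),

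$$\Pr[X>C-1]\le2(KT)^{-2(\gamma+1)}\le(KT)^{-(\gamma+1)}.$$

So with probability at least $1-(KT)^{-\gamma}$, the other jobs leave room for job $i$ on every resource in every slot. This event implies feasibility and is independent of the choice for job $i$. On feasible outputs, job $i$ therefore contributes in expectation at least $(1-\delta)(1-(KT)^{-\gamma})$ times its LP value. Summing over $i$ completes the proof. □
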